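# A short proof of consistency for the Chow–Grenander sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow and Grenander proved strong $L^1$-consistency of their sieve and penalized estimators for a stationary Gaussian process with positive spectral density and covariances satisfying $\sum|tr_t|<\infty$, when the smoothing parameter is $cn^{\delta-1}$, $0<\delta<1$. We derive both results from one first-order inequality, with no differential equation and no auxiliary variational problem. The same inequality also allows a wider range of smoothing parameters.

*Key words and phrases.* Spectral density, Whittle likelihood, method of sieves, roughness penalty, strong consistency.

## 1. Introduction

Let $x=(x_1,\dots,x_n)$ be observed from a real, centered, stationary Gaussian process with spectral density $f$. Its covariances and periodogram are

$$r_t=\int e^{it\lambda}f(\lambda)\,d\lambda,\qquad I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^n x_te^{-it\lambda}\Big|^2 .$$

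Integrals are over $[-\pi,\pi]$ unless marked otherwise.

Fix an integer $p\ge1$. Let $H$ be the Sobolev space of real functions on $[-\pi,\pi]$ with $p$ square integrable derivatives, with no boundary conditions. Let $A$ be the set of its nonnegative elements. For $g\in A$, regarded as a candidate for $1/f$, the Whittle criterion and the roughness are

$$F_n(g)=\int(\log g-I_ng),\qquad J(g)=\int (g^{(p)})^2 .$$

Given $\mu_n>0$, Chow and Grenander (1985) estimate $f$ by $f_n=1/g_n$, where $g_n$ solves

$$\text{maximize } F_n(g)-Q_n(g)\ \text{ over } g\in A. \tag{1.1}$$

For the *penalized estimator*, $Q_n=\mu_nJ$. For the *sieve estimator*, $Q_n(g)=0$ if $J(g)\le1/\mu_n$ and $Q_n(g)=\infty$ otherwise.

Their main result is Theorem 2.7 of their paper for the penalty, and Theorem 2.9 for the sieve. It says that if $\sum|tr_t|<\infty$, $f>0$ on $(-\pi,\pi)$, and $\mu_n=cn^{\delta-1}$ with $c>0$ and $0<\delta<1$, then

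$$\|f_n-f\|_1\to0\ \text{ with probability 1},\qquad E\|f_n-f\|_1\to0. \tag{1.2}$$

The original proof quotes limit theorems for integrals of $I_n$, $I_n^2$ and $\log I_n$. It bounds $g_n$ through a nonlinear Euler equation of order $2p$, and compares it with the solution of a second, deterministic variational problem. The comparison uses moment bounds of all orders based on Ibragimov (1963). Convergence is then transferred from the criterion to $g_n$, from $g_n$ to $f_n$, and from the penalty to the sieve.

We shall instead differentiate (1.1) once, along the segment from $g_n$ to a fixed function $h$. The choice $h=0$ gives the required bound on $g_n$, and a polynomial $h$ just below $1/f$ gives (1.2). Both estimators are handled together, and the only probability estimate needed is a Chernoff bound for a sum of squared normal variables.

The tools have earlier sources. Proving consistency from a directional derivative is familiar in maximum likelihood estimation over convex classes of probability densities; see Jewell (1982) and Groeneboom, Jongbloed and Wellner (2001), and van de Geer (1993) for a related use of convexity. From Chow and Grenander we keep the direct method for existence and the idea of bounding $\int(I_n-f)u$ uniformly over a Sobolev ball. We obtain that bound from the sample covariances, as do Bardet, Doukhan and León (2008). Almost sure rates for these covariances, uniform over growing ranges of lags, appear in An, Chen and Hannan (1982).

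We know of no other proof of the Chow–Grenander theorem. The nearest later work we have seen is Dahlhaus and Polonik (2006), which gives rates in probability for Whittle estimators over classes satisfying boundedness and entropy conditions.

## 2. Results

Except in Theorem 2.6, we assume

$$\sum_t|tr_t|<\infty, \tag{2.1}$$

$$f>0\ \text{ almost everywhere.} \tag{2.2}$$

By (2.1), $f$ is continuous. Put $M=\max f$. The letter $C$ denotes constants that may change from line to line.

The first statement says that the estimators are well defined. It includes part (i) of Chow and Grenander's Theorem 2.9.

**Proposition 2.1.** *If $x\neq0$, and hence with probability 1, either version of (1.1) has a unique solution $g_n$. It is continuous, even and strictly positive, depends measurably on $x$, and satisfies $\int f_n=\int I_n$.*

The first-order inequality is as follows.

**Lemma 2.2.** *For either estimator and every $h\in A$,*

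$$\int hf_n+\int I_ng_n+Q_n(g_n)\le2\pi+\int I_nh+Q_n(h). \tag{2.3}$$

We want to replace $I_n$ by $f$ in (2.3). For a bounded weight $w$ that is positive almost everywhere, put

$$\|u\|_{(w)}=\int w|u|+\|u^{(p)}\|_2 .$$

This is equivalent to the usual norm of $H$. Indeed, by Taylor's formula $u$ is a polynomial of degree less than $p$ plus a remainder of Sobolev norm at most $C\|u^{(p)}\|_2$, and all norms on these polynomials are equivalent. In particular,

$$\|u\|_\infty+\|u'\|_2\le C_w\|u\|_{(w)},\qquad u\in H. \tag{2.4}$$

**Lemma 2.3.** *Assume (2.1) and (2.2). There is a constant $C$, depending only on $f$ and $p$, such that with probability 1, for all large $n$,*

$$\Big|\int(I_n-f)u\Big|\le\rho_n\|u\|_{(f)}\quad\text{for all }u\in H,\qquad\text{where }\rho_n=C\sqrt{\frac{\log n}{n}}. \tag{2.5}$$

These two lemmas yield the main theorem. Suppose that

$$\mu_n\to0,\qquad n\mu_n/\log n\to\infty, \tag{2.6}$$

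and fix a realization for which (2.5) eventually holds.

First take $h=0$ in (2.3). For either estimator we get

$$\int I_ng_n\le2\pi,\qquad J(g_n)\le2\pi/\mu_n. \tag{2.7}$$

Hence, by (2.5),

$$\|g_n\|_{(f)}\le2\pi+\rho_n\|g_n\|_{(f)}+\sqrt{2\pi/\mu_n}.$$

Thus $\|g_n\|_{(f)}=O(\mu_n^{-1/2})$, and (2.5) and (2.6) give $\int(I_n-f)g_n\to0$. For fixed $h\in A$ we also have $\int(I_n-f)h\to0$ and $Q_n(h)\to0$. So (2.3) becomes

$$\limsup_n\int\Big(hf_n+\frac f{f_n}\Big)\le2\pi+\int fh,\qquad h\in A. \tag{2.8}$$

Next let $\eta>0$, and use Weierstrass's theorem to choose a polynomial $h$ with

$$\frac1{f+2\eta}\le h\le\frac1{f+\eta}.$$

Since $fh\le1$,

$$hf_n+\frac f{f_n}\ \ge\ h\Big(f_n+\frac{f^2}{f_n}\Big)=h\,\frac{(f_n-f)^2}{f_n}+2fh .$$

Insert this in (2.8) and use $h\ge1/(M+2\eta)$ to obtain

$$\limsup_n\int\frac{(f_n-f)^2}{f_n}\le(M+2\eta)\int(1-fh)\le(M+2\eta)\int\frac{2\eta}{f+2\eta}.$$

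The right side tends to $0$ with $\eta$, by (2.2) and dominated convergence. Therefore $\int(f_n-f)^2/f_n\to0$. The Cauchy–Schwarz inequality and the bound $\int f_n\le r_0+\|f_n-f\|_1$ give

$$\|f_n-f\|_1^2\le\big(r_0+\|f_n-f\|_1\big)\int\frac{(f_n-f)^2}{f_n}, \tag{2.9}$$

so $\|f_n-f\|_1\to0$.

Finally, $\|f_n-f\|_1\le r_0+\int I_n=r_0+n^{-1}\sum x_t^2$. These variables have bounded second moments, so they are uniformly integrable, and the convergence also holds in mean. We have proved the following.

**Theorem 2.4.** *Assume (2.1), (2.2) and (2.6). Then (1.2) holds for both the penalized and the sieve estimator, for every integer $p\ge1$. In particular, it holds when $\mu_n=cn^{\delta-1}$ with $c>0$ and $0<\delta<1$.*

The three auxiliary statements are proved in Sections 3–5. Sections 6 and 7 prove two supplements, neither of which is needed for Theorem 2.4.

The first comes from taking $h=1/f$ in (2.3). It contains Chow and Grenander's Theorem 2.8, where $\mu_n=cn^{\delta-1/3}$ with $0<\delta<1/3$.

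**Theorem 2.5.** *Assume (2.1), (2.2) and $1/f\in A$. If $\mu_n\to0$ and $n\mu_n^2/\log n\to\infty$, then the penalized estimator satisfies $\|f_n-f\|_\infty\to0$ with probability 1.*

The second comes from truncating $g_n$ before replacing $I_n$ by $f$.

**Theorem 2.6.** *Let $f$ be continuous on $[-\pi,\pi]$ and satisfy (2.2), but not necessarily (2.1). If $\mu_n\to0$ and $n^{2p}\mu_n\to\infty$, then (1.2) holds for both estimators.*

**Remark.** Comparing values of the criterion leads to integrals of $\log g_n$, which do not directly control $\int1/g_n$. Differentiation removes the logarithm, and $f_n$ itself enters (2.3) linearly. This is why we never have to prove convergence of $g_n$ on the way to (1.2).

## 3. Proof of Proposition 2.1

In this section $n$ and $x\ne0$ are fixed, and constants may depend on them. The weight $w=I_n$ is a nonzero trigonometric polynomial, so it is positive almost everywhere. Write $G=F_n-Q_n$, and note that $G(1)$ is finite. Since $Q_n\ge\mu_nJ-1\ge J^{1/2}-C$, (2.4) gives

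$$G(g)\le2\pi\log\big(C\|g\|_{(w)}\big)-\|g\|_{(w)}+C\le C'-\tfrac12\|g\|_{(w)}. \tag{3.1}$$

A maximizing sequence is therefore bounded in $H$, and a subsequence converges weakly in $H$ and uniformly. Its limit maximizes $G$, by Fatou's lemma for $F_n$ and weak lower semicontinuity for $Q_n$. The maximizer is unique because $\log$ is strictly concave and $Q_n$ is convex. Uniqueness shows that $g_n$ is even and that every maximizing sequence converges uniformly to $g_n$.

If $x^{(j)}\to x$, the corresponding criteria differ from $G(g)$ by $o(1)\|g\|_{(w)}$. By (3.1) their maximizers stay bounded in $H$, and so form a maximizing sequence for $G$. Hence $x\mapsto g_n$ is continuous in the supremum norm, and thus measurable.

Adding a constant $c>0$ to $g_n$ leaves $Q_n$ unchanged, so $\int c^{-1}\log(1+c/g_n)\le\int I_n$. By Fatou's lemma, $1/g_n$ is integrable. If $p\ge2$, then $g_n$ is Lipschitz, and integrability of $1/g_n$ rules out a zero.

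If $p=1$, put $a=1/\max I_n$. Replacing $g_n$ by $\max(g_n,a)$ does not increase $J$. Nor does it decrease $F_n$, because $\log y-I_n(\lambda)y$ increases for $0<y\le a$. Uniqueness gives $g_n\ge a$.

In both cases $g_n+c\in A$ for small $c$ of either sign. Differentiating $G(g_n+c)$ at $c=0$ gives $\int f_n=\int I_n$. ∎

## 4. Proof of Lemma 2.2

We may assume $Q_n(h)<\infty$. Since $Q_n$ is convex and $g_n$ solves (1.1), the function

$$s\mapsto F_n\big((1-s)g_n+sh\big)-(1-s)Q_n(g_n)-sQ_n(h),\qquad0\le s<1,$$

is largest at $s=0$. As $\min g_n>0$, we may differentiate there under the integral sign. This gives

$$\int(h-g_n)(f_n-I_n)+Q_n(g_n)-Q_n(h)\le0,$$

which is (2.3) because $g_nf_n=1$. ∎

## 5. Proof of Lemma 2.3

We begin with the standard Chernoff bound for Gaussian quadratic forms (compare Laurent and Massart, 2000). For a nonrandom measurable $\psi$ with $|\psi|\le1$, and for $0<y\le n/16$,

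$$P\Big(\int\psi\,(I_n-EI_n)>6\pi M\sqrt{y/n}\Big)\le e^{-y}. \tag{5.1}$$

To prove it, note that $\int\psi I_n$ is a quadratic form in $x$, bounded in absolute value by $\int I_n=|x|^2/n$. The covariance matrix of $x$ has norm at most $2\pi M$, since $\int|\sum v_te^{it\lambda}|^2f\le2\pi M|v|^2$. After diagonalization, the integral in (5.1) therefore has the law of $(2\pi M/n)S$, where

$$S=\sum_{j=1}^na_j(z_j^2-1),\qquad|a_j|\le1,$$

and the $z_j$ are independent standard normal variables. For $|b|\le1/4$,

$$\log Ee^{b(z_j^2-1)}=-b-\tfrac12\log(1-2b)\le2b^2 .$$

With $\theta=\sqrt{y/n}$, Markov's inequality for $e^{\theta S}$ gives $P(S>3n\theta)\le e^{2n\theta^2-3n\theta^2}=e^{-y}$. This is (5.1).

Now let $d_t=\int(I_n-f)\cos t\lambda\,d\lambda$, the error of the sample covariance at lag $t$. It is nonrandom for $|t|\ge n$. By (2.1),

$$|Ed_t|=\min(|t|/n,1)\,|r_t|\le C/n\qquad\text{for all }t.$$

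Apply (5.1) with $y=3\log n$ to the $2n$ functions $\pm\cos t\lambda$, $0\le t<n$. The Borel–Cantelli lemma shows that with probability 1, for all large $n$,

$$\sup_t|d_t|\le C\sqrt{\log n/n}.$$

For $u\in H$ put $c_t=\int u\cos t\lambda\,d\lambda$. If $t\ne0$, integration by parts gives $c_t=-t^{-1}\int u'\sin t\lambda\,d\lambda$, with no boundary term. By the Cauchy–Schwarz and Bessel inequalities and (2.4),

$$\sum_t|c_t|\le C(\|u\|_\infty+\|u'\|_2)\le C\|u\|_{(f)}.$$

Since $I_n-f$ is even, Parseval's identity reads $\int(I_n-f)u=(2\pi)^{-1}\sum_td_tc_t$, and (2.5) follows. ∎

## 6. Proof of Theorem 2.5

The hypotheses imply (2.6) and $\rho_n=o(\mu_n)$. As in Section 2, with probability 1 we have $\int fg_n\le2\pi+o(1)$. Taking $h=1/f$ in (2.3) and rearranging gives

$$\int\Big(\frac{f_n}f+\frac f{f_n}-2\Big)+\mu_nJ(g_n)\le\mu_nJ(h)+\int(I_n-f)(h-g_n).$$

The first integral is nonnegative. Dividing by $\mu_n$ and using (2.5), we find

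$$J(g_n)\le J(h)+o(1)\big(1+J(g_n)^{1/2}\big).$$

So $\|g_n\|_{(f)}$ is bounded, and by (2.4) the sequence $(g_n)$ is relatively compact in $C[-\pi,\pi]$.

If a subsequence converges uniformly to $g$, then along it $1=f_ng_n\to fg$ in $L^1$, by Theorem 2.4. Hence $g=1/f$, and the whole sequence converges uniformly to $1/f$. Since $1/f\ge1/M$, we may take reciprocals. ∎

## 7. Proof of Theorem 2.6

Proposition 2.1, Lemma 2.2, (2.7) and (5.1) did not use (2.1) or (2.6), so they remain available. Put

$$N=\lceil\mu_n^{-1/(2p)}\rceil,\qquad k=\lceil\sqrt{nN}\rceil,\qquad\gamma_n=\sqrt{k/n}+N/k+\|EI_n-f\|_1 .$$

By hypothesis $N=o(n)$, and $EI_n$ is a Fejér mean of $f$. Hence $\gamma_n\to0$.

We first replace Lemma 2.3 by a partition argument of the kind used in $L^1$ density estimation (Devroye, 1983). The union over signs below is borrowed from the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Appendix A.6).

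Divide $[-\pi,\pi]$ into $k$ equal intervals $B$. Apply (5.1) with $y=k$ to the $2^k$ functions that are constant and equal to $\pm1$ on each interval. Since $k\ge\sqrt n$, the bounds $2^ke^{-k}$ are summable in $n$. Thus with probability 1, for all large $n$,

$$\sum_B\Big|\int_B(I_n-f)\Big|\le C\gamma_n .$$

For absolutely continuous $u$, let $\bar u$ equal $\sup_Bu$ on each $B$. Then $\int(\bar u-u)\le(2\pi/k)\|u'\|_1$. Because $I_n\ge0$,

$$\int(I_n-f)u\le\int(I_n-f)\bar u+\int f(\bar u-u).$$

Applying this to $u$ and $-u$, we obtain, simultaneously for all such $u$,

$$\Big|\int(I_n-f)u\Big|\le C\gamma_n\big(\|u\|_\infty+\|u'\|_1/N\big). \tag{7.1}$$

Next put $L=\gamma_n^{-1/2}$ and $u_n=\min(g_n,L)$. To bound $\|u_n'\|_1$, divide $[-\pi,\pi]$ into $N$ equal intervals $K$. On each $K$, let $q$ be the derivative of the Taylor polynomial of $g_n$ of degree $p-1$ at the left endpoint. Then

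$$\int_K|g_n'-q|\le(2\pi/N)^{p-1}\int_K|g_n^{(p)}|.$$

The interval $K$ splits into at most $p$ subintervals, on each of which $\sigma q\ge0$ for some sign $\sigma$. Since $u_n'=g_n'\mathbf 1_{\{g_n<L\}}$ almost everywhere, on such a subinterval $\sigma u_n'\ge-|g_n'-q|$, and therefore

$$|u_n'|\le\sigma u_n'+2|g_n'-q|.$$

The integral of $\sigma u_n'$ over the subinterval is at most $L$. Also $\|g_n^{(p)}\|_1\le2\pi N^p$ by (2.7). Summing gives

$$\|u_n'\|_1\le pNL+2(2\pi)^pN .$$

Now (7.1) shows that $\int(I_n-f)u_n=O(\gamma_n^{1/2})\to0$, and that $\int(I_n-f)h\to0$ for each fixed $h\in A$. Set $\tilde f_n=1/u_n$, so that $0\le\tilde f_n-f_n\le1/L\to0$. Since $\int I_nu_n\le\int I_ng_n$, inequality (2.3) yields (2.8) with $\tilde f_n$ in place of $f_n$.

The argument from (2.8) to (2.9) required of $f$ only continuity and (2.2). It gives $\|\tilde f_n-f\|_1\to0$, and hence $\|f_n-f\|_1\to0$, with probability 1. Convergence in mean follows from uniform integrability as before. ∎
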